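\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem*{main}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}

\title{An almost sure convergence criterion for functional Bayes rules by spline interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note asks whether the optimal classification of a curve stops changing when the curve is sampled on finer and finer grids that are not nested. We work in the Gaussian model whose Bayes rule is an inner product of derivatives of $L$-spline interpolations. For quasi-uniform grids, we give a necessary and sufficient condition that involves only the distances to the grid points. Equispaced grids satisfy it exactly when their sizes form a finite union of lacunary sequences. When it fails, the Bayes errors still converge but, for a generic mean, almost every curve changes class infinitely often.
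\end{abstract}

\section*{Abridged version}

Villa and Rossi \cite{VR} classify curves from their values on a grid $\tau$ through the inner product $\mathbf x_1^T\mathbf K_\tau^{-1}\mathbf x_2$. Here $K$ is the reproducing kernel of a Sobolev space $\cH_1$ normed by a differential operator $L$ of order $m$. This inner product gives the Bayes rule when $X=Y\theta+Z$, where $Y=\pm1$ is the class, $\theta\in\cH_1$, and $Z$ is a centered Gaussian process with covariance $K$. Call a sequence of grids \emph{stable} if, for every $\theta\ne0$, the class given to almost every curve is eventually the one it would receive if it were fully observed. Nested grids with dense union are stable. We determine all the stable quasi-uniform sequences.

Let $\cT_j$ be the family of the grids of the sequence whose gaps are of order $h=2^{-j}$, and set
\[
\cG(\cT_j)=\sup\ \E\max_{\tau\in\cT_j}\sum_i b_i\,W_i\big(\mathrm{dist}(x_i,\tau\cup\{0,1\})/h\big).
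\]
The supremum is over finite families of points $x_i\in[0,1]$ and coefficients with $\sum b_i^2\le1$. The $W_i$ are independent Brownian motions if $m=1$. If $m\ge2$, then $W_i(y)=g_iy$ with independent standard normal $g_i$.

\begin{main}
A quasi-uniform sequence of grids is stable if and only if $\sup_j\cG(\cT_j)<\infty$. Otherwise, for all $\theta$ in a dense $G_\delta$ subset of $\cH_1$, the posterior probability of each class has almost surely lower limit $0$ and upper limit $1$.
\end{main}

In particular, the grids $\{k/N:0<k<N\}$, $N=2,3,\dots$, are not stable, whatever the operator $L$. Dyadic grids of step $h$ tolerate arbitrary displacements of their points of order $h^2$ if $m=1$ and of order $h^{3/2}$ if $m\ge2$, and no larger ones.

\section{Introduction}

We consider the prediction of a class $Y\in\{-1,1\}$ from the values of a random curve $X$ on a grid $\tau_d\subset[0,1]$. The consistency proof of \cite{VR} for SVM on spline derivatives has two steps. On a fixed grid, the error of the SVM tends to the Bayes error $Err_d^*$ of that grid. Then $Err_d^*$ tends to the Bayes error $Err^*$ of the whole curve. The second step uses nested grids, so that the conditional expectations of $Y$ form a martingale. Rossi and Villa-Vialaneix \cite{RV} later obtained the convergence of the errors for quasi-uniform grids that need not be nested. However, the martingale gives more than the convergence of the errors: it also converges \emph{for almost every curve}. We ask which non-nested grids keep this property.

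We answer in the Gaussian model attached to $L$-splines \cite{KW}, whose likelihood ratio and Bayes rule are described in \cite{Par,BCT}. Abstract examples show that conditional expectations can converge in mean but not almost surely when the $\sigma$-algebras are not monotone \cite{Die,Alo,Vid}. The closest concrete results that we know concern other functionals. Riemann sums converge almost everywhere along nested equispaced grids \cite{Jes}, but they can diverge along any infinite set of primes \cite{Rud}. The quadratic variation of Brownian motion converges almost surely if the $d$-th mesh is $o(1/\log d)$ \cite{Dud}, and $O(1/\log d)$ is not enough \cite{FV}. To our knowledge, no necessary and sufficient condition was known for the present problem, even for Brownian motion on equispaced grids.

Section~2 reduces the question to one scale at a time. Section~3 contains the main step, a two-sided estimate of the change in a spline when its knots are moved. Section~4 gives the criterion and evaluates it on examples.

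\section{$L$-spline interpolation and the Bayes rule}

Let $L=D^m+\sum_{i<m}a_iD^i$, with $m\ge1$ and $a_i\in C^\infty([0,1])$. A \emph{grid} is a finite subset of $(0,1)$, and its \emph{gaps} are the lengths of the intervals into which it cuts $[0,1]$. Fix $R\ge1$. For $h=2^{-j}$, an \emph{$h$-grid} is a grid whose gaps all lie in $[h,Rh]$. We assume throughout that
\begin{itemize}
\item[\bf(H1)] $\cH_1$ is a subspace of the Sobolev space $\cH^m([0,1])$, defined by homogeneous linear conditions on the values $u^{(i)}(0)$, $u^{(i)}(1)$, $i<m$, and $L$ is injective on $\cH_1$;
\item[\bf(H2)] each $\tau_d$ is a $2^{-j(d)}$-grid, and $j(d)\to\infty$.
\end{itemize}
Hypothesis (H2) is quasi-uniformity: it holds for some $R$ exactly when the mesh tends to $0$ and the ratio of the largest gap to the smallest is bounded. We put $\cT_j=\{\tau_d:j(d)=j\}$. These families are finite, and empty ones are ignored.

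By (H1) and the compactness of the embedding $\cH^m\subset\cH^{m-1}$, the inner product $\langle u,v\rangle_1=\int_0^1Lu\,Lv$ defines on $\cH_1$ a norm equivalent to the Sobolev norm. Let $K$ be its reproducing kernel. Since $\cH_1$ contains $C_c^\infty(0,1)$, the matrix $\mathbf K_\tau=(K(s,t))_{s,t\in\tau}$ is invertible. Let $P_\tau$ be the orthogonal projection onto the span of the $K(t,\cdot)$, $t\in\tau$. Its kernel consists of the functions that vanish on $\tau$. The function $P_\tau u$ is the $L$-spline interpolation of $u$, that is, its interpolant of smallest norm.

Let $\xi$ be the isonormal Gaussian process on $\cH_1$, let $Y$ be uniform on $\{-1,1\}$ and independent of $\xi$, and let
\[
X(t)=Y\theta(t)+Z(t),\qquad Z(t)=\xi(K(t,\cdot)),\qquad \theta\in\cH_1 .
\]
For $L=D^m$ with zero initial conditions, $Z$ is Brownian motion integrated $m-1$ times. Write $\mathbf X$ and $\boldsymbol\theta$ for the vectors of values on $\tau_d$. The ratio of the two Gaussian densities gives $\E(Y\mid\mathbf X)=\tanh S_d$, where
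\[
S_d=\boldsymbol\theta^T\mathbf K_{\tau_d}^{-1}\mathbf X=Y\|P_{\tau_d}\theta\|_1^2+\xi(P_{\tau_d}\theta).
\]
The Bayes rule is therefore the sign of the inner product of the splines interpolating $\theta$ and $X$. Its error is $Err_d^*=\Phi(-\|P_{\tau_d}\theta\|_1)$, where $\Phi$ is the normal distribution function. Passing to the limit along the dyadic grids gives $\E(Y\mid X)=\tanh S$, with $S=Y\|\theta\|_1^2+\xi(\theta)$, and $Err^*=\Phi(-\|\theta\|_1)$. The sequence $(\tau_d)$ is \emph{stable} if, for every $\theta\neq0$, almost surely $\operatorname{sign}S_d=\operatorname{sign}S$ for all large $d$.

We use three standard facts on finite centered Gaussian families \cite{BLM}.
\begin{itemize}
\item[(G1)] The maximum of $M$ variables of variance at most $v^2$ has mean at most $v\sqrt{2\log M}$ and variance at most $v^2$.
\item[(G2)] (Sudakov--Fernique) If $\E(G_a-G_b)^2\le\E(G'_a-G'_b)^2$ for all $a,b$, then $\E\max G_a\le\E\max G'_a$.
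\item[(G3)] (Sudakov) The maximum of $M$ variables at mutual $L^2$ distances at least $\varepsilon$ has mean at least $c\,\varepsilon\sqrt{\log M}$, for a universal $c>0$.
\end{itemize}

From now on, $c$ and $C$ are positive constants that depend only on $L$, $\cH_1$ and $R$. The scale $h=2^{-j}$ is assumed to be smaller than such a constant. We set
\[
\delta_\tau(x)=\mathrm{dist}(x,\tau\cup\{0,1\})/h,\qquad \alpha=\min(1,m-\tfrac12).
\]
The cells $I_k=[kh,(k+1)h)$, $0\le k<2^j$, are indexed modulo $2^j$, and $|k-l|$ denotes the cyclic distance between indices. Let $k(x)=\lfloor x/h\rfloor$. Let $I_k^*$ be the set of points of $[0,1]$ within distance $(m+2)Rh$ of $I_k$, and let $U_k(u)=\|u^{(m)}\|_{L^2(I_k^*)}$. Then $\sum_kU_k(u)^2\le C\|u\|_1^2$. An $h$-grid has at most one point in $I_k$ and at least $m+1$ points in $I_k^*$.

If $u$ has $m$ zeros in $I_k^*$, then by Rolle's theorem each $u^{(i)}$, $i<m$, vanishes somewhere in $I_k^*$. Hence
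\begin{equation}\label{rolle}
\sup_{I_k^*}|u^{(i)}|\le Ch^{m-i-1/2}\,U_k(u),\qquad 0\le i<m .
\end{equation}
If $u$ vanishes on an $h$-grid $\sigma$ and $t\in[h,1-h]$, then $\mathrm{dist}(t,\sigma)\le Rh\,\delta_\sigma(t)$, and so
\begin{equation}\label{holder}
|u(t)|\le Ch^{m-1/2}\,\delta_\sigma(t)^\alpha\,U_{k(t)}(u).
\end{equation}
This follows from the Cauchy--Schwarz inequality if $m=1$, and from \eqref{rolle} with $i=1$ if $m\ge2$.

Fix $\beta\in C_c^\infty(-\frac14,\frac14)$ equal to $1$ on $[-\frac1{16},\frac1{16}]$. For $x\in[\frac h2,1-\frac h2]$, put $\beta_x(y)=h^{m-1/2}\beta((y-x)/h)$, so that $\|\beta_x\|_1+h^{-m}\|\beta_x\|_{L^2}\le C$. Note that functions with disjoint supports are orthogonal in $\cH_1$. The spline on an $h$-grid $\tau$ can be written
\begin{equation}\label{coef}
P_\tau\theta=h^{1/2-m}\sum_{t\in\tau}c_t^\tau(\theta)\,K(t,\cdot),\qquad c_t^\tau(\theta)=\langle P_\tau\theta,\beta_t\rangle_1 .
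\end{equation}
The statements of this paragraph do not require $h$ to be small.

For a finite family $\cT$ of grids, define
\[
\Gamma_\cT(\theta)=\E\max_{\tau\in\cT}\xi(P_\tau\theta).
\]
This is a continuous seminorm on $\cH_1$. We write $\Gamma_j=\Gamma_{\cT_j}$ and $\Gamma(\theta)=\limsup_j\Gamma_j(\theta)$.

The oscillation of a Gaussian process is known to be deterministic \cite{IN}. The next lemma computes it by comparison with the dyadic martingale, a device borrowed from ergodic theory \cite{JKRW}.

\begin{lemma}\label{osc}
For every $\theta\in\cH_1$, we have $P_{\tau_d}\theta\to\theta$, hence $Err_d^*\to Err^*$. Moreover, almost surely,
\[
\limsup_dS_d=S+\Gamma(\theta),\qquad \liminf_dS_d=S-\Gamma(\theta).
\]
\end{lemma}

\begin{proof}
Let $\tau$ be an $h$-grid and $\sigma$ an $h'$-grid, with $h\le h'$. Apply \eqref{coef} to $\sigma$ at scale $h'$. The coefficients satisfy $\sum c_s^2=\langle P_\sigma\theta,\sum c_s\beta_s\rangle_1$, whence $\sum c_s^2\le C\|\theta\|_1^2$. The function $v=(I-P_\tau)P_\sigma\theta$ vanishes on $\tau$, so \eqref{rolle} at scale $h$ gives
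\[
\|v\|_1^2=\langle P_\sigma\theta,v\rangle_1=(h')^{1/2-m}\sum_{s\in\sigma}c_sv(s)\le C(h/h')^{m-1/2}\|\theta\|_1\|v\|_1 .
\]
Thus $(I-P_\tau)P_\sigma$ and its adjoint have norm at most $C(h/h')^{1/2}$.

Let $Q_l$ be the projection for the grid $\{k2^{-l}:0<k<2^l\}$, and let $\Delta_l=Q_l-Q_{l-1}$ for $l\ge1$. The $\Delta_l$ are mutually orthogonal projections with sum $I$. Let $\tau\in\cT_j$. The operator $(P_\tau-Q_j)\Delta_l$ equals $-(I-P_\tau)Q_l\Delta_l$ if $l\le j$, and $P_\tau(I-Q_{l-1})\Delta_l$ if $l>j$. Therefore
\[
v_j:=\max_{\tau\in\cT_j}\|(P_\tau-Q_j)\theta\|_1\le C\sum_l2^{-|j-l|/2}\|\Delta_l\theta\|_1 ,
\]
and $\sum_jv_j^2<\infty$ by Young's inequality. In particular $P_{\tau_d}\theta\to\theta$.

The variable $M_j=\max_{\tau\in\cT_j}\xi((P_\tau-Q_j)\theta)$ has mean $\Gamma_j(\theta)$, and its variance is at most $v_j^2$ by (G1). So $\sum_j(M_j-\Gamma_j(\theta))^2$ has finite mean, and $M_j-\Gamma_j(\theta)\to0$ almost surely. The martingale $\xi(Q_j\theta)$ converges almost surely to $\xi(\theta)$. This gives the upper limit. Replacing $\xi$ by $-\xi$ gives the lower limit.
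\end{proof}

Thus the predicted class changes infinitely often on the event $\{|S|<\Gamma(\theta)\}$. For $\theta\ne0$, the variable $S$ has a positive density on $\mathbb R$. Stability is therefore equivalent to $\Gamma\equiv0$.

\section{Splines on two grids}

We now compare $P_\tau\theta$ and $P_\sigma\theta$ for two $h$-grids. For a family $w=(w_k)$ of nonnegative weights on the cells, put
\[
\rho_w(\tau,\sigma)=\sum_{t\in\tau}w_{k(t)}\,\delta_\sigma(t)^{2\alpha}+\sum_{s\in\sigma}w_{k(s)}\,\delta_\tau(s)^{2\alpha}.
\]
We say that a nonnegative $F\in L^2([0,1])$ \emph{dominates} $\theta$ if
\[
|\langle\theta,v\rangle_1|\le\int_0^1F\,\big(|Lv|+h^{-m}|v|\big)\qquad\text{for all }v\in\cH_1 .
\]
For instance, $|L\theta|$ dominates $\theta$. The first lemma is a form of the exponential locality of spline projections \cite{Dem}. We prove it with exponential weights, in the manner of \cite{CT}.

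\begin{lemma}\label{local}
There is $\kappa\in(0,1]$, depending only on $L$, $\cH_1$ and $R$, with the following property. Let $F$ dominate $\theta$, and let
\begin{equation}\label{weight}
w_k=\sum_le^{-\kappa|k-l|}\int_{I_l}F^2 .
\end{equation}
Then, for every $h$-grid $\sigma$, every $k$ and every $s\in\sigma$,
\[
U_k(\theta-P_\sigma\theta)^2\le Cw_k,\qquad c_s^\sigma(\theta)^2\le Cw_{k(s)} .
\]
\end{lemma}

\begin{proof}
Fix $k$, and put $u=\theta-P_\sigma\theta$, $U_l=U_l(u)$ and $\omega_l=e^{-\kappa|k-l|}$. Let $\psi:[0,1]\to[0,1]$ be a fixed smooth function equal to $0$ near $0$ and to $1$ near $1$. Define a smooth function $\omega$ by
\[
\omega(y)=\omega_l+(\omega_{l+1}-\omega_l)\,\psi(y/h-l),\qquad y\in I_l .
\]
On $I_l$ we have $c\,\omega_l\le\omega\le C\omega_l$ and $|\omega^{(i)}|\le C\kappa h^{-i}\omega_l$ for $1\le i\le m$. Until $\kappa$ is chosen, all constants are independent of $\kappa\in(0,1]$.

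Since the indices are cyclic, $\omega$ equals the same constant near $0$ and near $1$. Hence $\omega u\in\cH_1$. This function vanishes on $\sigma$, so $\langle u,\omega u\rangle_1=\langle\theta,\omega u\rangle_1$. By \eqref{rolle}, $\|u^{(i)}\|_{L^2(I_l^*)}\le Ch^{m-i}U_l$ for $i\le m$. Leibniz's rule then gives
\[
\|Lu-u^{(m)}\|_{L^2(I_l)}\le ChU_l,\qquad
\|L(\omega u)-\omega u^{(m)}\|_{L^2(I_l)}\le C(\kappa+h)\,\omega_lU_l .
\]
Let $V=\sum_l\omega_lU_l^2$. Each $I_l^*$ meets a bounded number of cells, whose weights are comparable, so $\int\omega\,|u^{(m)}|^2\ge cV$. Consequently
\[
\big(c-C(\kappa+h)\big)V\le\langle u,\omega u\rangle_1=\langle\theta,\omega u\rangle_1
\le C\sum_l\omega_lU_l\|F\|_{L^2(I_l)}\le C\sqrt{Vw_k}.
\]
For $\kappa$ and $h$ small enough, this yields $U_k^2\le V\le Cw_k$.

Finally, $c_s^\sigma(\theta)=\langle\theta,\beta_s\rangle_1-\langle u,\beta_s\rangle_1$. In absolute value, the first term is at most $C\|F\|_{L^2(\operatorname{supp}\beta_s)}$ and the second is at most $CU_{k(s)}$. Both are bounded by $C\sqrt{w_{k(s)}}$.
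\end{proof}

The weights \eqref{weight} do not depend on the grid. This gives an upper bound that holds for all pairs of grids at once.

\begin{lemma}\label{upper}
If $F$ dominates $\theta$ and $w$ is given by \eqref{weight}, then for all $h$-grids $\tau$ and $\sigma$,
\[
\|P_\tau\theta-P_\sigma\theta\|_1^2\le C\rho_w(\tau,\sigma).
\]
\end{lemma}

\begin{proof}
Write $P_\tau\theta-P_\sigma\theta=P_\tau u-v$, where $u=\theta-P_\sigma\theta$ vanishes on $\sigma$ and $v=(I-P_\tau)P_\sigma\theta$ vanishes on $\tau$. The function $h^{1/2-m}\sum_{t\in\tau}u(t)\beta_t$ interpolates $u$ on $\tau$. By the minimality of the spline, \eqref{holder} and Lemma~\ref{local},
\[
\|P_\tau u\|_1^2\le Ch^{1-2m}\sum_{t\in\tau}u(t)^2\le C\sum_{t\in\tau}w_{k(t)}\delta_\sigma(t)^{2\alpha}.
\]
By \eqref{coef}, \eqref{holder} and Lemma~\ref{local},
\[
\|v\|_1^2=h^{1/2-m}\sum_{s\in\sigma}c_s^\sigma(\theta)v(s)
\le C\sum_{s\in\sigma}\sqrt{w_{k(s)}}\,\delta_\tau(s)^\alpha U_{k(s)}(v)
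\le C\sqrt{\rho_w(\tau,\sigma)}\,\|v\|_1 .\qedhere
\]
\end{proof}

For the converse, a single $\theta$ may fail to detect the displacement of a knot, because the coefficient of that knot may vanish. We show that a bounded number of functions detect all the knots of all the $h$-grids. Let $\Lambda=\frac h{16}\mathbb Z\cap[\frac h2,1-\frac h2]$, and let $L^*$ be the formal adjoint of $L$.

\begin{lemma}\label{lower}
There is an integer $A$, depending only on $L$, $\cH_1$ and $R$, with the following property. For all nonnegative weights $w$, there are $\theta_1,\dots,\theta_A\in C_c^\infty(0,1)$ such that
\[
\|\theta_a\|_1^2+h^{2m}\|L^*L\theta_a\|_{L^2}^2\le C\sum_kw_k
\]
and, for all $h$-grids $\tau$ and $\sigma$,
\[
\rho_w(\tau,\sigma)\le C\sum_{a=1}^A\|P_\tau\theta_a-P_\sigma\theta_a\|_1^2 .
\]
\end{lemma}

\begin{proof}
\emph{Step 1.} We show that, for every $\theta\in\cH_1$,
\begin{equation}\label{detect}
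\Sigma:=\sum_{t\in\tau}c_t^\tau(\theta)^2\,\delta_\sigma(t)^{2\alpha}\le C\|P_\tau\theta-P_\sigma\theta\|_1^2 .
\end{equation}
For each $t\in\tau$ we construct a function $v_t$, supported in $(t-\frac h4,t+\frac h4)$ and vanishing on $\sigma$, such that
\[
v_t(t)=h^{m-1/2}\delta_\sigma(t)^\alpha,\qquad\|v_t\|_1\le C .
\]
Let $r=h\delta_\sigma(t)$. If $r=0$ or $r\ge h/4$, take $v_t=\delta_\sigma(t)^\alpha\beta_t$. Otherwise the interval contains exactly one point $s$ of $\sigma$, and $|t-s|=r$. In that case take
\[
v_t(y)=\sqrt r\,\beta\Big(\frac{y-t}r\Big)\ \text{ if }m=1,\qquad
v_t(y)=\operatorname{sign}(t-s)\,\frac{y-s}h\,\beta_t(y)\ \text{ if }m\ge2 .
\]
The function $v=\sum_tc_t^\tau(\theta)\delta_\sigma(t)^\alpha v_t$ vanishes on $\sigma$ and satisfies $\|v\|_1^2\le C\Sigma$. By \eqref{coef}, $\langle P_\tau\theta-P_\sigma\theta,v\rangle_1=\Sigma$. This proves \eqref{detect}.

\emph{Step 2.} For $t\in\tau$ and $x\in\Lambda$, we have
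\begin{equation}\label{diag}
|c_t^\tau(\beta_x)|\le Ce^{-\kappa|k(x)-k(t)|/2},\qquad\text{and}\qquad
c_t^\tau(\beta_x)\ge c\ \text{ if }|x-t|\le h/16 .
\end{equation}
The first bound is Lemma~\ref{local} with $F=|L\beta_x|$. For the second, $\beta_x$ and $\beta_t$ agree on $\tau$, so $c_t^\tau(\beta_x)=\|P_\tau\beta_t\|_1^2$. The function $P_\tau\beta_t$ has $m$ zeros in $I_{k(t)}^*$ and equals $h^{m-1/2}$ at $t$. By \eqref{rolle}, its norm is at least $c$.

\emph{Step 3.} Replace $w_k$ by $\sum_le^{-\kappa|k-l|/2}w_l$. This increases each weight and multiplies their sum by at most $C$. We may thus assume that $w_l\le e^{\kappa|k-l|/2}w_k$ for all $k,l$.

Let $A\ge16$ be a power of $2$, to be fixed below. It divides $16/h$ when $h$ is small. Put
\[
\Lambda_a=\{x\in\Lambda:16x/h\equiv a \bmod A\},\qquad
\theta_a=\sum_{x\in\Lambda_a}\sqrt{w_{k(x)}}\,\beta_x .
\]
The terms of $\theta_a$ have disjoint supports, and $\|L^*L\beta_x\|_{L^2}\le Ch^{-m}$. This gives the stated norm bounds.

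Given $t\in\tau$, choose $x\in\Lambda$ with $|x-t|\le h/16$, and let $\Lambda_a$ be its class. On the circle $\mathbb R/\mathbb Z$, the other points of $\Lambda_a$ are at distances $nAh/16$ from $x$, with at most two points for each $n\ge1$. By \eqref{diag},
\[
c_t^\tau(\theta_a)\ge\sqrt{w_{k(t)}}\,\Big(c-C\sum_{n\ge1}e^{-\kappa nA/64}\Big),
\]
with $c$ and $C$ independent of $A$. Fix $A$ so large that the last factor is at least $c/2$. Then $w_{k(t)}\le C\sum_ac_t^\tau(\theta_a)^2$ for every knot $t$ of every $h$-grid $\tau$. Summing \eqref{detect} over $\theta=\theta_1,\dots,\theta_A$ bounds the first half of $\rho_w$. Exchanging $\tau$ and $\sigma$ bounds the second half.
\end{proof}

\section{Almost sure convergence}

Let $W_1,W_2,\dots$ be independent centered Gaussian processes on $[0,\infty)$ with $W_i(0)=0$ and $\E(W_i(y)-W_i(z))^2=|y-z|^{2\alpha}$. They are Brownian motions if $m=1$ and random linear functions if $m\ge2$. For a finite family $\cT$ of $h$-grids, define
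\begin{equation}\label{complexity}
\cG(\cT)=\sup\Big\{\E\max_{\tau\in\cT}\sum_{i=1}^pb_iW_i(\delta_\tau(x_i))\ :\ p\ge1,\ x_i\in[0,1],\ \sum_ib_i^2\le1\Big\}.
\end{equation}
By (G1), $\cG(\cT)\le C\sqrt{\log\#\cT}$. For $m\ge2$, $\cG(\cT)$ is the worst-case Gaussian complexity of the class $\{\delta_\tau\}$. Such quantities were used by Gin\'e and Zinn \cite{GZ} to describe uniform Donsker classes.

\begin{lemma}\label{equiv}
Let $\cT$ be a finite family of $h$-grids.
\begin{enumerate}
\item[(i)] If $F$ dominates $\theta$, then $\Gamma_\cT(\theta)\le C\|F\|_{L^2}\,\cG(\cT)$.
\item[(ii)] There is $\theta\in C_c^\infty(0,1)$ with $\|\theta\|_1\le1$, $\|L^*L\theta\|_{L^2}\le h^{-m}$ and $\Gamma_\cT(\theta)\ge c\,\cG(\cT)$.
\end{enumerate}
In particular, $c\,\cG(\cT)\le\sup_{\|\theta\|_1\le1}\Gamma_\cT(\theta)\le C\,\cG(\cT)$.
\end{lemma}

\begin{proof}
(i) Let $t\in\tau$, and let $s$ be a point of $\sigma\cup\{0,1\}$ nearest to $t$. Choose $x\in\Lambda$ with $|x-t|\le h/16$ such that $t$ lies in the closed segment between $x$ and $s$. If $\delta_\sigma(t)<1/4$, then $s$ is also nearest to $x$, and $\delta_\sigma(x)-\delta_\tau(x)=\delta_\sigma(t)$. Otherwise $\delta_\sigma(x)-\delta_\tau(x)\ge\delta_\sigma(t)-1/8\ge\delta_\sigma(t)/2$.

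Distinct points $t$ give distinct points $x$, and the weights \eqref{weight} satisfy $w_{k(t)}\le Cw_{k(x)}$. The same holds with $\tau$ and $\sigma$ exchanged. Lemma~\ref{upper} therefore gives
\[
\|P_\tau\theta-P_\sigma\theta\|_1^2\le C\sum_{x\in\Lambda}w_{k(x)}\,|\delta_\tau(x)-\delta_\sigma(x)|^{2\alpha}.
\]
Since $\sum_{x\in\Lambda}w_{k(x)}\le C\|F\|_{L^2}^2$, the claim follows from (G2).

(ii) Choose $(x_i,b_i)$ attaining at least half of the supremum \eqref{complexity}. Let $w_k$ be the sum of the $b_i^2$ for which $|k(x_i)-k|\le R+1$, so that $\sum w_k\le C$.

Suppose that $\delta_\sigma(x)>\delta_\tau(x)$. A point $t$ of $\tau\cup\{0,1\}$ nearest to $x$ then belongs to $\tau$. It satisfies $|t-x|\le Rh$ and $\delta_\sigma(x)-\delta_\tau(x)\le\delta_\sigma(t)$. Using this, the symmetric statement and Lemma~\ref{lower}, we get
\[
\sum_ib_i^2\,|\delta_\tau(x_i)-\delta_\sigma(x_i)|^{2\alpha}\le\rho_w(\tau,\sigma)\le C\sum_a\|P_\tau\theta_a-P_\sigma\theta_a\|_1^2 .
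\]
The last sum is the variance of an increment of the process $\tau\mapsto\sum_a\xi_a(P_\tau\theta_a)$, where the $\xi_a$ are independent copies of $\xi$. By (G2), $\cG(\cT)\le C\sum_a\Gamma_\cT(\theta_a)$. A constant multiple of one of the $\theta_a$ has the required properties.
\end{proof}

Lemmas~\ref{osc} and~\ref{equiv} together give the criterion.

\begin{theorem}\label{thm}
Assume {\bf(H1)} and {\bf(H2)}.
\begin{enumerate}
\item[(a)] If $\sup_j\cG(\cT_j)<\infty$, then $S_d\to S$ almost surely for every $\theta\in\cH_1$, and $(\tau_d)$ is stable.
\item[(b)] If $\sup_j\cG(\cT_j)=\infty$, then for every $\theta$ in a dense $G_\delta$ subset of $\cH_1$, almost surely
\[
\limsup_dS_d=+\infty\qquad\text{and}\qquad\liminf_dS_d=-\infty .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $G=\sup_j\cG(\cT_j)$. Lemma~\ref{equiv}(i) with $F=|L\theta|$ gives $\Gamma(\theta)\le CG\|\theta\|_1$, so $\Gamma$ is a continuous seminorm. For $f\in L^2$, define $\theta_f\in\cH_1$ by $\langle\theta_f,v\rangle_1=\int fv$ for all $v\in\cH_1$. These functions form a dense subspace, since only $v=0$ is orthogonal to all of them. At scale $h$, the function $h^m|f|$ dominates $\theta_f$. Hence $\Gamma_j(\theta_f)\le CG2^{-jm}\|f\|_{L^2}\to0$. Thus $\Gamma\equiv0$, and Lemma~\ref{osc} concludes.

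(b) By Lemma~\ref{equiv}(ii), the continuous seminorms $\Gamma_j$ are not uniformly bounded on the unit ball. By the Banach--Steinhaus theorem, $\sup_j\Gamma_j(\theta)=\infty$ on a dense $G_\delta$ set. On this set $\Gamma(\theta)=\infty$, and Lemma~\ref{osc} concludes.
\end{proof}

\begin{remark}
Stability depends neither on the coefficients of $L$ nor on the boundary conditions, and it is the same property for all $m\ge2$. Since $|y-z|^2\le R|y-z|$ on $[0,R]$, (G2) shows that stability for $m=1$ implies stability for $m\ge2$. Proposition~\ref{jitter} shows that the converse is false.
\end{remark}

We now evaluate the criterion on the equispaced grids $\pi_N=\{k/N:0<k<N\}$. The use of Sudakov's inequality to disprove almost sure convergence follows Bourgain \cite{Bou}. Unlike for Riemann sums, the arithmetic of the integers $N$ plays no role.

\begin{proposition}\label{regular}
Let $\mathcal N$ be an infinite set of integers $N\ge2$, and let $n_j=\#(\mathcal N\cap(2^{j-1},2^j])$. The sequence $(\pi_N)_{N\in\mathcal N}$ is stable if and only if $\sup_jn_j<\infty$, that is, if and only if $\mathcal N$ is a finite union of lacunary sequences.
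\end{proposition}

\begin{proof}
Take $R=2$ and $\cT_j=\{\pi_N:N\in\mathcal N\cap(2^{j-1},2^j]\}$. We already know that $\cG(\cT_j)\le C\sqrt{\log n_j}$.

The function $\delta_{\pi_N}(x)=(2^j/N)\,\mathrm{dist}(Nx,\mathbb Z)$ has Fourier coefficient $-2^j/(N\pi^2)$ at the frequency $N$. For $N'>N$, the function $\delta_{\pi_{N'}}$ has period $1/N'$, so its coefficient at that frequency is $0$. Thus $\|\delta_{\pi_N}-\delta_{\pi_{N'}}\|_{L^1}\ge\pi^{-2}$, and by Jensen's inequality
\[
\int_0^1|\delta_{\pi_N}-\delta_{\pi_{N'}}|^{2\alpha}\ge\pi^{-4}.
\]
Take $x_i=i/p$ and $b_i=p^{-1/2}$ in \eqref{complexity}, with $p$ large. Then (G3) gives $\cG(\cT_j)\ge c\sqrt{\log n_j}$, and Theorem~\ref{thm} applies.
\end{proof}

\begin{remark}
A fixed set $e\subset\{0,1\}$ of endpoints may be added to all the grids. Indeed, $P_{\tau\cup e}=P_e+P'_\tau(I-P_e)$, where $P'_\tau$ is the spline projection in $\{u\in\cH_1:u|_e=0\}$, and this space satisfies (H1).

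For example, let $B_N$ be the polygonal interpolation of a Brownian motion $B$ at the points $k/N$, $0\le k\le N$. Then $\int_0^1g\,dB_N\to\int_0^1g\,dB$ almost surely along $\mathcal N$, for every $g\in L^2([0,1])$, if and only if $\mathcal N$ is a finite union of lacunary sequences.
\end{remark}

For the full sequence of equispaced grids, we can also say how fast the errors must converge to force the decisions to converge.

\begin{proposition}\label{rate}
Consider the grids $\pi_N$, $N\ge2$, with Bayes errors $Err_N^*$, and let $\theta\ne0$. If $Err_N^*-Err^*=o(1/\log N)$, then the predicted class is almost surely eventually $\operatorname{sign}S$. There is a $\theta$ with $Err_N^*-Err^*=O(1/\log N)$ for which it changes infinitely often with positive probability.
\end{proposition}

\begin{proof}
By Pythagoras' theorem, $Err_N^*-Err^*$ is asymptotic to a positive multiple of $\|\theta-P_{\pi_N}\theta\|_1^2$. Let $r_l(\theta)$ be the maximum of $\|\theta-P_{\pi_N}\theta\|_1$ over $2^{l-1}<N\le2^l$. By (G1), $\Gamma_l(\theta)\le\sqrt{2l}\,r_l(\theta)$. With Lemma~\ref{osc}, this proves the first claim.

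For large $j$, let $\theta_j$ be given by Lemma~\ref{equiv}(ii). The previous proof shows that $\Gamma_j(\theta_j)\ge c\sqrt j$. For $v=\theta_j-P_{\pi_N}\theta_j$ and $2^{l-1}<N\le2^l$, inequality \eqref{rolle} gives
\[
\|v\|_1^2=\int_0^1v\,L^*L\theta_j\le C2^{(j-l)m}\|v\|_1 .
\]
Hence $r_l(\theta_j)\le C\min(1,2^{j-l})$. Let $J$ be the set of all sufficiently large factorials, and let $\theta=\sum_{j\in J}j^{-1/2}\theta_j$. Splitting the sum at $j=l/2$ gives $r_l(\theta)\le Cl^{-1/2}$. For $l\in J$,
\[
\Gamma_l(\theta)\ge c-C\sqrt l\sum_{j\in J,\ j\ne l}j^{-1/2}\min(1,2^{j-l})=c-o(1).
\]
So $\Gamma(\theta)>0$, and Lemma~\ref{osc} proves the second claim.
\end{proof}

The last example measures how far one may depart from nested grids.

\begin{proposition}\label{jitter}
Let $\varepsilon_j\in[0,\frac12]$. Call a grid \emph{admissible at level} $j\ge2$ if it is obtained from $\{2kh:0<k<2^{j-1}\}$, $h=2^{-j}$, by moving each point by at most $\varepsilon_jh$. All sequences of admissible grids whose levels tend to infinity are stable if and only if
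\[
\varepsilon_jh=O(h^2)\quad(m=1),\qquad\qquad\varepsilon_jh=O(h^{3/2})\quad(m\ge2).
\]
\end{proposition}

\begin{proof}
Put $n=2^{j-1}-1$ and $\varepsilon=\varepsilon_j$. The admissible grids are $\tau(y)=\{(2k+y_k)h\}$, with $y\in[-\varepsilon,\varepsilon]^n$. They are $h$-grids for $R=3$, and
\[
|\delta_{\tau(y)}(x)-\delta_{\tau(z)}(x)|\le\max\{|y_k-z_k|:|x-2kh|\le2h\}.
\]
Given $(x_i,b_i)$, let $q_k$ be the sum of the $b_i^2$ for which $|x_i-2kh|\le2h$. Then $\sum q_k\le3$. Apply (G2) with the process $y\mapsto\sum_k\sqrt{q_k}\,W_k(y_k+\varepsilon)$. For every finite admissible family $\cT$, we obtain
\[
\cG(\cT)\le\sqrt{3n}\ \E\max_{[0,2\varepsilon]}W_1\le C\sqrt n\,\varepsilon^\alpha .
\]

Conversely, take $\cT=\{\tau(y):y\in\{0,\varepsilon\}^n\}$, $x_k=2kh$ and $b_k=n^{-1/2}$. Then $\delta_{\tau(y)}(x_k)=y_k$, so
\[
\cG(\cT)\ge\sqrt n\ \E\max(0,W_1(\varepsilon))=\sqrt{n/(2\pi)}\,\varepsilon^\alpha .
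\]
Listing these families level by level gives an admissible sequence. By Theorem~\ref{thm}, all admissible sequences are therefore stable exactly when $2^{j/2}\varepsilon_j^\alpha$ is bounded.
\end{proof}

\begin{remark}
The divergence also occurs for curves that are bounded in a Sobolev space, as assumed in \cite{VR}. Take $m\ge2$, $L=D^m$ with zero initial conditions, the grids $\pi_N$, and $\theta$ as in Theorem~\ref{thm}(b). Condition $(X,Y)$ on an event $\Omega=\{\|X\|_{\cH^{m-1}}<r\}$ of positive probability. This multiplies the likelihood ratio on a grid by
\[
\mathbb P(\Omega\mid\mathbf X,Y=1)\,/\,\mathbb P(\Omega\mid\mathbf X,Y=-1).
\]
The interpolation error of $Z$ is Gaussian and independent of $(\mathbf X,Y)$. By \eqref{rolle}, its derivatives of order less than $m$ have variance $O(1/N)$, uniformly on $[0,1]$. Its $\cH^{m-1}$ norm thus has fourth moment $O(N^{-2})$, and tends to $0$ almost surely. Both conditional probabilities therefore tend to $1$ almost surely on $\Omega$, and the posterior still oscillates between $0$ and $1$.

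A rule that is consistent on a fixed grid converges in probability to the Bayes rule of that grid, wherever the posterior differs from $1/2$. So on equispaced grids the iterated limit of \cite{VR}, first in the sample size and then in the grid, exists for the error of such a rule but can fail to exist for its prediction on almost every curve.
\end{remark}

\end{document}
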